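# Region Detection in Gaussian Markov Random Fields: One Sample or log log p

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of spatial regions of constant coupling in a Gaussian Markov field on an unknown $d$-regular graph with $p$ vertices. The necessary and sufficient sample sizes given by Soloveychik and Tarokh both vanish as $p$ grows, which suggests that one sample is always enough. We determine the minimax sample complexity and find a phase transition. Suppose the couplings are at most $\bar\theta<1/d$ and differ by at least $\delta$. Above an explicit critical value of $\delta$, one sample suffices for every admissible graph. At and below that value, $\Theta(\log\log p)$ samples are necessary and sufficient. For $d\bar\theta\le 1/3$, the coefficient of $\log\log p$ is asymptotic to $(d-1)/(2\delta)$ as $\delta\to0$. The upper bounds are attained in nearly linear time, without knowledge of the graph or the couplings.

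**Index Terms.** Gaussian graphical models, region detection, minimax sample complexity, Fano's inequality, permutation mixtures.

## I. Introduction

### A. Learning Markov Random Fields

The graph of a Gaussian Markov field is the support of its precision matrix. Recovering a bounded-degree graph on $p$ vertices requires order $\log p$ independent samples [1], [2]. With fewer samples, one has to ask for a coarser description of the network.

### B. Two Dimensional Change Detection

Soloveychik and Tarokh [1] proposed such a description for networks embedded in the plane. The plane is divided into lattice cells with about $p^{2\xi}$ vertices each. The cells form regions, and all edges within a region have the same coupling. The task is to recover the regions exactly while the edges remain unknown.

For a uniformly drawn model, Theorem 2 of [1] gives the necessary condition $n\gtrsim p^{-2\xi}$ on the number of samples. Theorem 3 of [1] states that $n\gg p^{-2\xi}\sqrt{\log p}$ is sufficient. With the other parameters fixed, $n=1$ satisfies both conditions. We know of no later improvement of these bounds.

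### C. Our Contribution

We determine the number of samples needed to succeed on every admissible graph.

First, we find the exact gap between couplings at which one sample stops being sufficient. Second, at and below this gap we raise the minimax lower bound from order $p^{-2\xi}$ to order $\log\log p$, so no bounded number of samples is enough. Third, we give an algorithm that attains this order. It also attains the leading constant for small gaps when $d\bar\theta\le1/3$. Finally, we prove that one sample suffices for every gap when the graph is drawn uniformly.

### D. Broken Samples and Permutation Mixtures

Our lower bound hides small correlated blocks by shuffling their labels. The closest studied model is the broken sample problem [3], [4], in which correlated pairs are shuffled and tested against independence. Jiao, Wu and Xu [4] characterize detection through $\chi^2$-information and maximal correlation, using quadratic tests in averaged eigenfunctions. Our statistics have the same form. Here the blocks have more than two members, both hypotheses are dependent, and the algorithm does not know the joint law.

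Han and Niles-Weed [5] prove dimension-free divergence bounds for shuffled independent variables, and our second moment calculation is in the spirit of theirs. Arias-Castro et al. [6] study detection of a lattice Markov field hidden in white noise. The neighborhood structure is known in their setting.

Sections II and III define the model, and Section IV states the main result. Section V develops the estimators used by the algorithm of Section VI. Section VII concludes, and the appendices contain the remaining proofs.

## II. Setup and Notation

Let $G$ be a simple graph on $V=[p]$ with adjacency matrix $E$. The vertices have known positions in an $L\times L$ array of cells. Each cell contains $k$ vertices, where
$$p=kL^2,\qquad k\asymp p^{2\xi},\qquad 0<\xi<\tfrac12 .$$
We exclude $\xi=1/2$, where the number of cells is bounded. To avoid rounding, $k$ is a multiple of $2d(d+1)$. We identify a cell with its vertex set.

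The cells are partitioned into regions $\mathcal F_1,\dots,\mathcal F_S$. The precision matrix $J$ has unit diagonal and vanishes on non-edges. An edge inside $\mathcal F_s$ has $J_{ij}=\theta_s$, and an edge between regions has any weight in $(0,\bar\theta]$. We observe $n$ independent samples from $\mathcal N(0,\Sigma)$, where $\Sigma=J^{-1}$. The value at vertex $i$ in sample $u$ is $x_{i,u}$.

Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, and $i\sim j$ denotes adjacency.

## III. Structural Assumptions

### A. Spatial and Spectral Structure

We use the following form of the assumptions of [1]. The parameters $d,\bar\theta,\delta,\xi,\nu,\kappa$ are fixed and known.

**[A1] Regions.** Each region is a row- and column-convex polyomino with at least $\nu L^2$ cells, where $0<\nu\le1/3$.

**[A2] Degrees.** The graph is $d$-regular, with $d\ge2$.

**[A3] Locality.** At most $k^{1-\kappa}$ edges leave any cell, where $0<\kappa\le1$.

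**[A4] Couplings.** We have $0<\theta_s\le\bar\theta<1/d$ and $|\theta_s-\theta_{s'}|\ge\delta>0$ for $s\ne s'$.

The bound of order $\sqrt k$ on outgoing edges in [1] is covered by any $\kappa<1/2$. As in Appendix A of [1], the graph within a cell may be arbitrary. Theorem 4 treats a stronger form of locality.

### B. Problem Formulation and Performance Measure

An estimator errs if its partition differs from the true one. Let $n^*(p)$ be the least $n\ge1$ for which some estimator has error probability at most $1/2$ on every model satisfying [A1]–[A4].

The value $1/2$ is immaterial: the worst-case error tends to zero in our upper bounds and to one in our lower bounds. Unless stated otherwise, $o(1)$ refers to $p\to\infty$ and is uniform over models and cells. Constants $C$ may depend on the fixed parameters.

## IV. Sample Complexity Bounds

### A. The Main Result

For $0\le\theta<1/d$, define
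$$v_-(\theta)=1+\frac{d\theta^2}{(1-\theta)(1+d\theta)},\qquad v_+(\theta)=1+\frac{d\theta^2}{1-d^2\theta^2},$$
$$g(\theta)=\frac{\theta}{\sqrt{1+(d-1)\theta+d(d-1)\theta^2}},\qquad \Delta(\theta)=\theta-g(\theta).$$
All four functions are strictly increasing. Direct calculation gives
$$v_+(g(\theta))=v_-(\theta),\qquad \Delta(\theta)=\frac{d-1}{2}\,\theta^2\,(1+O(d\theta)).\tag{1}$$

**Theorem 1 (Minimax Sample Complexity).** *Assume [A1]–[A4].*

*(a) If $\delta>\Delta(\bar\theta)$, then $n^*(p)=1$ for all large $p$.*

*(b) If $\delta\le\Delta(\bar\theta)$, then $n^*(p)=\Theta(\log\log p)$.*

*(c) Suppose $d\bar\theta\le1/3$. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for each fixed $\delta\le\delta_0$ and all large $p$,*
$$(1-\varepsilon)\frac{d-1}{2\delta}\log\log p\ \le\ n^*(p)\ \le\ (1+\varepsilon)\frac{d-1}{2\delta}\log\log p .$$

The upper bounds are Theorem 3 in Section VI. The lower bounds follow from the next statement.

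**Theorem 2 (Necessary Sample Complexity).** *Let $\delta\le\Delta(\bar\theta)$, $\theta_\delta=\Delta^{-1}(\delta)$ and $0<\varepsilon<1$. The worst-case error probability of every estimator tends to one in each of the following cases:*

*(a) $n\le(1-\varepsilon)\log\log p\,/\log v_-(\theta_\delta)$;*

*(b) $\delta$ is small enough in terms of $d$ and $\varepsilon$, and $n\le(1-\varepsilon)\frac{d-1}{2\delta}\log\log p$.*

*This holds even for two regions with known couplings, areas and perimeters, and with no edges between cells.*

*Proof.* See Appendix B. ∎

The threshold has a simple explanation. A vertex of the complete bipartite graph $K_{d,d}$ with coupling $g(\theta)$ has exactly the same variance as a vertex of the clique $K_{d+1}$ with coupling $\theta$. Fill two cells with randomly placed copies of these graphs. The divergence between their data is then at most exponential in $n$, however large the cells are. Locating one misplaced cell on a boundary requires divergence of order $\log p$.

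### B. Related Works

The bounds of [1] average over a uniformly drawn model, whereas Theorem 1 is a worst-case statement. The distinction matters: by Theorem 4, one sample suffices for a uniformly drawn graph, so no growing lower bound is possible there.

The argument given for Theorem 3 of [1] does not use the distribution of the graph. It treats a variance-based estimate as centered at the true coupling, although Lemma 2 of [1] leaves a relative bias of order $d\theta_s$. Theorem 2 shows that, when $\delta\le\Delta(\bar\theta)$, no estimator can overcome this problem on all graphs with bounded $n$.

The simulations in [1] use $d=4$, $\bar\theta=0.08$ and $\delta=0.011$. This gap lies just above the threshold $\Delta(0.08)\approx0.0103$.

## V. Parameter Estimation

Put $M=(1-d\bar\theta)^{-1}$ and $\Sigma(\theta)=(I+\theta E)^{-1}$. By the Neumann series, the absolute row sums and operator norms of $\Sigma$ and $\Sigma(\theta)$ are at most $M$ for $0<\theta\le\bar\theta$.

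**Lemma 1.** *Let $0<\theta\le\bar\theta$ and $a=d\theta$.*

*(i) We have $v_-(\theta)\le\Sigma_{ii}(\theta)\le v_+(\theta)$. The lower bound is attained on $K_{d+1}$ and the upper bound on $K_{d,d}$.*

*(ii) For every $i$,*
$$\sum_j\Sigma_{ij}(\theta)=\frac1{1+d\theta},\qquad \Sigma_{ii}(\theta)+\theta\sum_{j\sim i}\Sigma_{ij}(\theta)=1 .$$

*(iii) For $i\neq j$,*
$$-\frac{\theta a^2}{1-a^2}\le\Sigma_{ij}(\theta)+\theta E_{ij}\le\frac{\theta a}{1-a^2}.$$

*(iv) If a vertex set $A$ lies in a region with coupling $\theta$ and $b$ edges leave $A$, then*
$$\sum_{i\in A}\sum_{j\in V}\big|\Sigma_{ij}\mathbf 1_{\{j\in A\}}-\Sigma_{ij}(\theta)\big|\le2M^2b .$$

*Proof.* See Appendix A. ∎

The identities in (ii) determine $\theta$ on every graph. We estimate their terms through power sums of covariances. For a cell $A$ with coupling $\theta$, define
$$v_A=\frac1k\sum_{i\in A}\Sigma_{ii}(\theta),\qquad \mu_\ell=\frac1k\sum_{i\in A}\sum_{j\in V\setminus\{i\}}\Sigma_{ij}(\theta)^\ell .$$
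For $T\subseteq[n]$, let $x_{i,T}=\prod_{u\in T}x_{i,u}$ and $W_T=k^{-1/2}\sum_{i\in A}x_{i,T}$. Our estimates are
$$\hat v=\frac1k\sum_{i\in A}x_{i,1}^2,\qquad \hat\mu_\ell=\binom n\ell^{-1}\sum_{|T|=\ell}\Big(W_T^2-\frac1k\sum_{i\in A}x_{i,T}^2\Big).$$
The statistic $\hat v$ is the one used in [1]. The next lemma shows that $\hat\mu_\ell$ behaves like an average of $\binom n\ell$ independent observations.

**Lemma 2.** *Let $1\le n=O(\log\log p)$. With probability $1-o(1)$, every cell satisfies $\hat v=v_A+o(1)$ and*
$$|\hat\mu_\ell-\mu_\ell|\le C\ell\,v_+(\theta)^\ell\sqrt{\log p\Big/\binom n\ell}\quad\text{for all }\ell\text{ with }\binom n\ell\ge\log p.\tag{2}$$

*Proof.* See Appendix C. ∎

For a polynomial $\phi(x)=\sum_{\ell=1}^n c_\ell x^\ell$, put $Z(\phi)=\sum_\ell c_\ell\hat\mu_\ell$. Combining polynomial approximation with unbiased moment estimates is a standard method [7], and products over distinct samples were used for spectral moments in [8]. Here $\phi$ must contain only high powers, since (2) does not control the low ones.

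**Lemma 3.** *The following statements hold on the event of Lemma 2. The polynomials in them depend only on $p$, $n$ and the stated or known parameters.*

*(a) There is a constant $K_0$ such that, for $n\ge K_0\log\log p$, some polynomial $\phi$ satisfies*
$$\Big|\hat v+Z(\phi)-\frac1{1+d\theta}\Big|\le\frac{d\delta}{10}+o(1).$$

*(b) Let $d\bar\theta\le1/3$ and $0<\varepsilon\le1/10$. There is $K_1=K_1(d,\bar\theta,\varepsilon)$ with the following property. Fix $t_*>0$ and suppose*
$$n\ge\max\{K_1,(1+2\varepsilon)t_*^{-2}\}\log\log p.$$
*Then there are polynomials $\phi_t$, $t_*\le t\le\bar\theta$, such that $(1-\hat v)/Z(\phi_t)=\theta+o(1)$ uniformly over $t$ satisfying*
$$g(t)\le\theta+o(1),\qquad g(\theta)\le t+o(1).\tag{3}$$

*Proof.* See Appendix C. ∎

## VI. Boundary Detection

### A. The Algorithm and Its Consistency

**Step 1: learn the couplings.** Put $w=\lfloor\sqrt L\rfloor$. Divide the array into tiles of $w\times w$ cells, ignoring incomplete tiles. For each tile compute
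$$U=\frac1{w^2k}\sum_{A\text{ in the tile}}\Big(\sum_{i\in A}x_{i,1}\Big)^2 .$$
Solve $U=1/(1+d\tilde\theta)$ and clip $\tilde\theta$ to $[0,\bar\theta]$. Keep a value $\tilde\theta$ if at least a fraction $\nu/2$ of all the values lie within $\delta/10$ of it. Sort the kept values and split them at gaps larger than $\delta/2$. Call the medians of the resulting groups $\hat\theta_s$.

For a tile inside $\mathcal F_s$, Lemma 1(ii) and (iv) give $\mathbb EU=1/(1+d\theta_s)+o(1)$. The normalized cell sums have covariance at most $MI$, so $\operatorname{Var}U\le2M^2/w^2$. Each region has perimeter at most $4L$, so only a fraction $O(w/L)$ of the tiles meets a boundary.

By the Chebyshev and Markov inequalities, with probability $1-o(1)$ all but a fraction $o(1)$ of the tiles give their region's coupling up to $o(1)$. These values are kept, and every kept value is within $\delta/10+o(1)$ of a coupling. Hence there are exactly $S$ groups and, after relabeling, $\hat\theta_s=\theta_s+o(1)$.

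**Step 2: label by variance.** Give each cell the label $s$ for which $[v_-(\hat\theta_s),v_+(\hat\theta_s)]$ is closest to $\hat v$. Write $t=\hat\theta_s$ for the selected value and $\theta$ for the true coupling.

By Lemmas 1(i) and 2, $\hat v$ is within $o(1)$ of the interval of the true label, and hence of the selected interval. Thus $v_-(t)\le v_+(\theta)+o(1)$ and $v_-(\theta)\le v_+(t)+o(1)$. By (1) and the uniform continuity of $v_+^{-1}$, condition (3) holds. In particular,
$$|t-\theta|\le\Delta(\max\{t,\theta\})+o(1).\tag{4}$$
A wrong label has $|t-\theta|\ge\delta-o(1)$. So if $\delta>\Delta(\bar\theta)$, all labels are correct and we stop after one sample.

**Step 3: refine the labels.** Otherwise take $n=\lceil K_0\log\log p\rceil$. Give each cell the label for which $1/(1+d\hat\theta_s)$ is closest to $\hat v+Z(\phi)$. The numbers $1/(1+d\theta_s)$ are at least $d\delta/4$ apart, so Lemma 3(a) makes every label correct.

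For $d\bar\theta\le1/3$ and small $\delta$, use the following variant. Set
$$t_*^2=(1-\varepsilon)\frac{2\delta}{d-1},\qquad n=\big\lceil(1+2\varepsilon)t_*^{-2}\log\log p\big\rceil .$$

- If $t<t_*$, keep the label from Step 2. By (3), $\theta\le t_*(1+O(dt_*))+o(1)$. By (1) and (4), $|t-\theta|\le(1-\varepsilon/2)\delta+o(1)$ for small $\delta$, so the label is correct.
- If $t\ge t_*$, choose the $\hat\theta_s$ closest to $(1-\hat v)/Z(\phi_t)$. For small $\delta$ we have $t_*^{-2}\ge K_1$, so Lemma 3(b) makes the label correct. That lemma is uniform in $t$, so $t$ may depend on the data.

All products $x_{i,T}$ can be computed in $O(2^np)$ operations. Rescaling $\varepsilon$, we obtain the following theorem.

**Theorem 3 (Sufficient Sample Complexity).** *Under [A1]–[A4], the algorithm uses $p(\log p)^{O(1)}$ arithmetic operations. Its worst-case error probability tends to zero with*

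*(a) one sample, if $\delta>\Delta(\bar\theta)$;*

*(b) $\lceil K_0\log\log p\rceil$ samples, for any $\delta>0$;*

*(c) at most $(1+\varepsilon)\frac{d-1}{2\delta}\log\log p$ samples, if $d\bar\theta\le1/3$ and $\delta\le\delta_0(d,\bar\theta,\varepsilon)$.*

### B. Random Graphs and Short Edges

The graphs in Theorem 2 have many short cycles, and their edges range over a whole cell. Removing either feature makes the problem easy.

**Theorem 4.** *Assume [A1]–[A4]. For every $\delta>0$, one sample recovers the regions with probability $1-o(1)$ in each of the following cases.*

*(a) The graph is uniformly distributed among those satisfying [A2] and [A3].*

*(b) Every cell has a known partition into blocks of at most $k/\log^2p$ vertices, with $o(k)$ edges between its blocks.*

*Proof.* See Appendix C. ∎

Case (b) applies, for example, if [A3] is imposed on every translate of a cell and the vertices have distinct abscissas. One then cuts each cell into $O(\log^2p)$ vertical strips.

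## VII. Conclusion

Exact region detection on an unknown regular graph takes either one sample or $\Theta(\log\log p)$ samples, and the two regimes meet at $\delta=\Delta(\bar\theta)$. Both require far fewer samples than graph recovery. We have not determined the leading constant at a fixed subcritical gap. We also do not know whether the upper bound in Theorem 1(c) extends to $1/3<d\bar\theta<1$.

## Appendix A. Covariances on Regular Graphs

*Proof of Lemma 1.* We have $\Sigma(\theta)=\sum_{m\ge0}(-\theta)^mE^m$ and $0\le(E^m)_{ij}\le d^{m-1}$ for $m\ge1$. Summing the even and odd terms with $m\ge2$ separately gives (iii). Dropping the odd terms on the diagonal gives $\Sigma_{ii}(\theta)\le v_+(\theta)$, with equality on $K_{d,d}$.

For the lower bound we use a polynomial minorant, as in the classical moment problem. Consider
$$P(\lambda)=\frac1{1+\theta\lambda}-\frac{\theta^3(\lambda+1)^2(d-\lambda)}{(1-\theta)^2(1+d\theta)(1+\theta\lambda)} .$$
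The pole at $-1/\theta$ cancels, so $P$ is a quadratic polynomial. On $[-d,d]$ it is at most $1/(1+\theta\lambda)$, with equality at $-1$ and $d$. Hence $\Sigma_{ii}(\theta)\ge P(E)_{ii}$, with equality on $K_{d+1}$. Since $E_{ii}=0$ and $(E^2)_{ii}=d$, the value $P(E)_{ii}$ is the same for all $d$-regular graphs. On $K_{d+1}$ it equals
$$\frac1{d+1}\Big(\frac1{1+d\theta}+\frac d{1-\theta}\Big)=v_-(\theta).$$

Part (ii) follows from $E\mathbf 1=d\mathbf 1$ and $(I+\theta E)\Sigma(\theta)=I$.

For (iv), expand both inverses as sums over walks. Walks that stay in $A$ cancel. At most $mb\,d^{m-1}$ walks of length $m$ start in $A$ and leave it: choose the time and edge of the first exit, then extend in both directions. Each has absolute weight at most $\bar\theta^m$ in either expansion. The total is at most $2b\sum_m md^{m-1}\bar\theta^m\le2M^2b$. ∎

## Appendix B. Information-Theoretic Lower Bound

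Let $\gamma=\mathcal N(0,I_n)$ and $Q=\gamma^{\otimes k}$. Let $R$ be a positive definite $h\times h$ correlation matrix, where $h$ divides $k$. Draw a $k\times n$ array $Y$ with independent $\mathcal N(0,I_{k/h}\otimes R)$ columns, and permute its rows by an independent uniform permutation $\pi$. Denote the resulting law by $P_R$.

For $0<\eta<1$, put $R_\eta=I+(R-I)/\eta$. When $R_\eta\succ0$, the channel
$$X\mapsto\sqrt\eta\,X+\sqrt{1-\eta}\,\Xi,\tag{5}$$
with $\Xi$ an independent standard Gaussian array, maps $P_{R_\eta}$ to $P_R$.

**Lemma 4.** *If $R_\eta\succ0$ and $\omega=\max_j(R_\eta^{-1})_{jj}$, then $D(P_R\|Q)\le h\omega^n/(1-\eta)$.*

*Proof.* We first compare noise with erasures, following Samorodnitsky [9] and Polyanskiy and Wu [10]. Write $\mathcal D(\cdot)$ for the divergence of a random array from the standard Gaussian law.

By the Gaussian logarithmic Sobolev inequality [11], the channel (5) reduces the divergence from $\gamma$ to at most $\eta$ times its value. Let $X_i'$ be the noisy version of a row $X_i$, and let $X''$ be any collection of the other rows, noisy or not. Applying this contraction conditionally on $X''$ and using the chain rule gives
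$$\mathcal D(X'',X_i')\le(1-\eta)\mathcal D(X'')+\eta\,\mathcal D(X'',X_i).$$
Apply this to each row of $X\sim P_{R_\eta}$ in turn. By exchangeability,
$$D(P_R\|Q)\le\mathbb E\sum_{i=1}^{B}I_i,\qquad I_i=\mathbb E\,D\big(\operatorname{Law}(X_i\mid X_1,\dots,X_{i-1})\,\|\,\gamma\big),$$
where $B\sim\operatorname{Bin}(k,\eta)$.

Write $X_i=Y_{\pi(i)}$. By convexity, $I_i$ can only increase if we also condition on $\pi(1),\dots,\pi(i-1)$. Let $\mathcal U$ be the set of these indices and put $r=k-i+1$. The conditional density of $X_i$ relative to $\gamma$ is then $r^{-1}\sum_{j\notin\mathcal U}\varphi_j$, where $\varphi_j$ is the relative density of $Y_j$ given $Y_{\mathcal U}$.

Given the indices, the functions $\varphi_j-1$ are centered, and they are independent across blocks. A Gaussian integral gives $\mathbb E\int\varphi_j^2\,d\gamma=s_j^{-n}$, where $s_j\ge1/\omega$ is the conditional variance of one entry of $Y_j$. Bounding the divergence by the $\chi^2$-divergence and using Cauchy–Schwarz within blocks, we get $I_i\le h\omega^n/r$. Finally,
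$$\mathbb E\sum_{i=1}^B\frac1{k-i+1}\le\mathbb E\,\frac{k}{k-B+1}\le\frac1{1-\eta}.\qquad∎$$

For weak correlations and large $k$, the exponent improves to that of a single pair.

**Lemma 5.** *Fix $R$ with $\rho=\max_{i\ne j}|R_{ij}|\le1/(8h)$. If $k\to\infty$ and $n=o(\log k)$, then*
$$D(P_R\|Q)\le e^2h^2(1-\rho^2)^{-n}+o(1).$$

*Proof.* Since $R\prec2I$, the density $\Lambda=dP_R/dQ$ is square integrable. We use $D(P_R\|Q)\le\log\mathbb E_Q\Lambda^2$.

Let $(\psi_\alpha)_{\alpha\in\mathbb N_0^n}$ be the orthonormal Hermite basis of $L^2(\gamma)$. Fix a finite set $\mathcal I$ of nonzero indices. For $z\in\mathbb C^{\mathcal I}$, put
$$u_z=\sum_{\alpha\in\mathcal I}z_\alpha\psi_\alpha,\qquad f(z)=\mathbb E\prod_{i=1}^h(1+u_z(Y_i)),$$
where $Y_1,\dots,Y_h$ are the rows of one block.

By exchangeability, the coefficient $\mathbb E_{P_R}\prod_i\psi_{\alpha_i}(X_i)$ depends only on the multiplicities $\mathbf m=(m_\alpha)$ of the nonzero indices. Call it $c_{\mathbf m}$. Write $m=\sum_\alpha m_\alpha$ and $(k)_m=k!/(k-m)!$. Then
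$$f(z)^{k/h}=\mathbb E_{P_R}\prod_{i=1}^k(1+u_z(X_i))=\sum_{\mathbf m:\,m\le k}\frac{(k)_m}{\mathbf m!}c_{\mathbf m}z^{\mathbf m}.$$

Now let the $z_\alpha$ be independent standard complex Gaussians. The monomials $z^{\mathbf m}$ are orthogonal with squared norms $\mathbf m!$. Also $(k)_m\ge(k!)^{m/k}\ge(k/e)^m$. Therefore
$$\sum_{\mathbf m}\frac{(k)_m}{\mathbf m!}c_{\mathbf m}^2\le\mathbb E\big|f(\sqrt{e/k}\,z)\big|^{2k/h}.\tag{6}$$
By Parseval's identity, the left side increases to $\mathbb E_Q\Lambda^2$ as $\mathcal I$ exhausts the nonzero indices. It remains to bound the right side uniformly in $\mathcal I$.

We use Theorem 1(i) of [12]. It states in particular that if jointly Gaussian vectors $\tilde Y_i\sim\gamma$ have joint covariance at most $2I$, then $\mathbb E\prod_i|F_i(\tilde Y_i)|\le\prod_i\|F_i\|_{L^2(\gamma)}$.

Here $0\prec R_{1/8}\prec2I$. Averaging over the noise in (5) with $\eta=1/8$ multiplies $\psi_\alpha$ by $8^{-|\alpha|/2}$. Put $H(z)=\sum_\alpha8^{-|\alpha|}|z_\alpha|^2$. Applying the inequality after this averaging gives
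$$|f(z)|\le(1+H(z))^{h/2},\qquad \Big|\mathbb E\prod_{i\in T}u_z(Y_i)\Big|\le H(z)^{|T|/2}\quad(T\subseteq[h]).\tag{7}$$
The linear part of $f$ vanishes. Its quadratic part is $\sum_\alpha b_\alpha z_\alpha^2$, where $b_\alpha=\sum_{i<j}R_{ij}^{|\alpha|}$.

On the event $H(z)\le k^{1/4}$, the second bound in (7) therefore yields
$$\big|f(\sqrt{e/k}\,z)\big|^{2k/h}\le\exp\Big(\sum_\alpha\lambda_\alpha\operatorname{Re}z_\alpha^2+O_h(k^{-1/8})\Big),\qquad\lambda_\alpha=\frac{2e}hb_\alpha .$$
We have $|\lambda_\alpha|\le eh\rho^{|\alpha|}\le1/2$, and
$$\mathbb E\exp(\lambda_\alpha\operatorname{Re}z_\alpha^2)=(1-\lambda_\alpha^2)^{-1/2}\le e^{\lambda_\alpha^2}.$$
Since $\sum_\alpha\rho^{2|\alpha|}\le(1-\rho^2)^{-n}$, this event contributes at most $\exp(e^2h^2(1-\rho^2)^{-n}+o(1))$ to (6).

On the complementary event, the first bound in (7) shows that the integrand is at most $e^{eH(z)}\le e^{-k^{1/4}}e^{4H(z)}$. Its contribution is at most
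$$e^{-k^{1/4}}\prod_{\alpha\neq0}(1-4\cdot8^{-|\alpha|})^{-1}\le\exp\big(-k^{1/4}+8(8/7)^n\big)=o(1).\qquad∎$$

The divergence has no triangle inequality, so we compare two mixtures through the quadratic Wasserstein distance $\mathcal W_2$.

**Lemma 6.** *Let $R$ and $R'$ be correlation matrices whose sizes divide $k$, with $R_\eta,R'_\eta\succ0$. Then*
$$D(P_R\|P_{R'})\le\frac{2\eta}{1-\eta}\big(D(P_{R_\eta}\|Q)+D(P_{R'_\eta}\|Q)\big).$$

*Proof.* For fixed inputs $x,x'$, the outputs of (5) have divergence $\eta|x-x'|^2/(2(1-\eta))$. By joint convexity,
$$D(P_R\|P_{R'})\le\frac{\eta}{2(1-\eta)}\mathcal W_2^2(P_{R_\eta},P_{R'_\eta}).$$
Apply the triangle inequality through $Q$ and Talagrand's inequality $\mathcal W_2^2(P,Q)\le2D(P\|Q)$ [13]. ∎

*Proof of Theorem 2.* Let $\theta'=\theta_\delta$ and $\theta=g(\theta')=\theta'-\delta$. These couplings satisfy [A4]. By (1) and Lemma 1(i), the fields on $K_{d,d}$ with coupling $\theta$ and on $K_{d+1}$ with coupling $\theta'$ have the common variance $v=v_-(\theta')$. Let $R$ and $R'$ be their correlation matrices. All diagonal entries of $R^{-1}$ and $(R')^{-1}$ equal $v$.

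Index the cells by $(a,b)\in[L]^2$ and draw $m$ uniformly from $\{2,\dots,L-1\}$. Let
$$\mathcal F_1=\{(a,b):a+b\le L\}\cup\{(m,L+1-m)\},$$
and let $\mathcal F_2$ be its complement. Both are Young diagrams up to rotation, so [A1] holds for large $L$. Their areas and perimeters do not depend on $m$.

Fill each cell of $\mathcal F_1$ with disjoint copies of $K_{d,d}$ and give them coupling $\theta$. Fill each cell of $\mathcal F_2$ with disjoint copies of $K_{d+1}$ and give them coupling $\theta'$. Place the copies uniformly at random, independently across cells. Every resulting model is admissible. Given $m$, the cell data divided by $\sqrt v$ are independent, with law $P_R$ in $\mathcal F_1$ and $P_{R'}$ in $\mathcal F_2$.

Each hypothesis differs in one cell from the model without the added cell. Hence the mutual information between $m$ and the data is at most $D(P_R\|P_{R'})$. By Fano's inequality, every estimator satisfies
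$$\mathbb P(\text{success})\le\frac{D(P_R\|P_{R'})+\log2}{\log(L-2)} .$$
Since $\log L\asymp\log p$, it suffices to prove that $D(P_R\|P_{R'})=o(\log p)$.

For (a), note that $(R_\eta)_\eta=R_{\eta^2}$. Lemmas 6 and 4 give $D(P_R\|P_{R'})\le C_\eta\omega_\eta^n$, where $\omega_\eta\to v$ as $\eta\to1$. For a fixed $\eta$ close enough to one, this is $O((\log p)^{1-\varepsilon/2})$.

For (b), let $\rho$ be the largest absolute off-diagonal entry of $R$ and $R'$. Lemma 1(iii) and (1) give $\rho^2\le\frac{2\delta}{d-1}(1+O_d(\sqrt\delta))$. Take $\eta^2=1-\varepsilon/2$. For small $\delta$, Lemma 5 applies to $R_\eta$ and $R'_\eta$. With Lemma 6 it gives
$$D(P_R\|P_{R'})\le C(1-\rho^2/\eta^2)^{-n}\le C(\log p)^{\frac{1-\varepsilon}{1-\varepsilon/2}(1+O_{d,\varepsilon}(\sqrt\delta))}.$$
The exponent is less than one for small $\delta$. ∎

## Appendix C. Parameter Estimation and Consistency

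For functions $F,F'$ of the data in a cell $A$, define
$$\Gamma(F,F')=\sum_{u=1}^n\sum_{i,j\in A}\Sigma_{ij}\frac{\partial F}{\partial x_{i,u}}\frac{\partial F'}{\partial x_{j,u}} .$$
The Maurey–Pisier inequality [14] gives, for locally Lipschitz $F$ and $q\ge2$,
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\Gamma(F,F)^{1/2}\big\|_q.\tag{8}$$
We take $q=3\log p$. By Markov's inequality, a random variable exceeds $e$ times its $L^q$ norm with probability at most $p^{-3}$.

### A. Proof of Lemma 2

First consider
$$F=\frac1k\sum_{i,j\in A}c_{ij}\,x_{i,T}\,x_{j,T'},$$
where $(c_{ij})$ is symmetric with absolute row sums at most $M$. By Hölder's inequality, a product of at most $2n$ centered Gaussians of variance at most $M$ has $L^q$ norm at most
$$(2nqM)^n=\exp\big(O((\log\log p)^2)\big)=k^{o(1)}.$$
Thus each of the $nk$ partial derivatives of $F$ has $L^q$ norm at most $k^{-1+o(1)}$. Since $\Gamma(F,F)\le M|\nabla F|^2$, inequality (8) gives
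$$\|F-\mathbb EF\|_q\le k^{-1/2+o(1)}.\tag{9}$$
With $(c_{ij})=I$, this controls $\hat v$ and the terms $k^{-1}\sum_ix_{i,T}^2$ in $\hat\mu_\ell$.

Fix $\ell$, and let $m_\ell=k^{-1}\sum_{i,j\in A}\Sigma_{ij}^\ell$. Independence of the samples gives $\mathbb EW_T^2=m_\ell$ for $|T|=\ell$. Since $|\Sigma_{ij}(\theta)|\le v_+(\theta)$, Lemma 1(iv) and [A3] give
$$|\mathbb E\hat\mu_\ell-\mu_\ell|\le2\ell M^{\ell+1}k^{-\kappa}=k^{-\kappa+o(1)},\qquad m_\ell\le Mv_+(\theta)^{\ell-1}+o(1).\tag{10}$$
They also give $\mathbb E\hat v=v_A+o(1)$.

Consider the matrix $\mathbf\Gamma$ indexed by the $\ell$-subsets of $[n]$, with entries
$$\Gamma(W_T,W_{T'})=\sum_{u\in T\cap T'}\frac1k\sum_{i,j\in A}\Sigma_{ij}\,x_{i,T\setminus\{u\}}\,x_{j,T'\setminus\{u\}} .$$
Its mean is $\ell m_\ell I$. It has at most $4^n=k^{o(1)}$ entries, each a sum of at most $n$ terms covered by (9). Hence
$$\big\|\,\|\mathbf\Gamma\|_{\rm op}\big\|_q\le\sigma^2:=\ell m_\ell+1$$
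for large $p$.

The function $F=(\sum_{|T|=\ell}W_T^2)^{1/2}$ satisfies $\Gamma(F,F)\le\|\mathbf\Gamma\|_{\rm op}$ almost everywhere. By (8), $\|F-\mathbb EF\|_q\le C\sigma\sqrt q$. We may replace $\mathbb EF$ by $(\mathbb EF^2)^{1/2}$, since they differ by at most $\|F-\mathbb EF\|_2$. So, with probability at least $1-p^{-3}$,
$$\Big|F\binom n\ell^{-1/2}-\sqrt{m_\ell}\Big|\le C\sigma\sqrt{\log p\Big/\binom n\ell}.$$
When $\binom n\ell\ge\log p$, squaring gives
$$\Big|F^2\binom n\ell^{-1}-m_\ell\Big|\le C\sigma^2\sqrt{\log p\Big/\binom n\ell}.$$

By (10), $\sigma^2\le C\ell v_+(\theta)^\ell$. The errors in (9) and (10) are absorbed because $\binom n\ell\le2^n=k^{o(1)}$. A union bound over the cells and the $k^{o(1)}$ statistics in each cell proves the lemma. ∎

### B. Proof of Lemma 3

We take $\phi(x)=x\chi(x)$, where $\chi$ is built from the binomial tail polynomials
$$B_{N,\tau}(y)=\sum_{\tau N\le j\le N}\binom Njy^j(1-y)^{N-j}.$$
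The absolute values of the coefficients of $B_{N,\tau}$ sum to at most $3^N$. On $[0,1]$ the polynomial takes values in $[0,1]$. By Chebyshev's inequality it converges there to $\mathbf 1_{\{y>\tau\}}$, uniformly when $|y-\tau|$ is bounded below. The target of $Z(\phi)$ is
$$z(\phi)=\frac1k\sum_{i\in A}\sum_{j\ne i}\phi(\Sigma_{ij}(\theta)).$$

**A noise bound.** Let $N=\lceil\log\log p\rceil$. Suppose the degrees occurring in $\chi$ lie in $[2\tau N,3N]$ and its absolute coefficients sum to at most $9^N$. If $n\ge KN$ with $K\ge4$, every degree $\ell$ occurring in $\phi$ satisfies
$$\binom n\ell\ge(n/\ell)^\ell\ge(K/4)^{2\tau N}.$$
For $K$ large in terms of $\tau$ and $M$, this exceeds $\log p$. Then (2) and $v_+(\theta)\le M$ give
$$|Z(\phi)-z(\phi)|\le CN\big(9M^4\sqrt e\,(K/4)^{-\tau}\big)^N=o(1).\tag{11}$$

**Part (a).** At most $d^{r+1}$ vertices lie within graph distance $r$ of $i$. The walk expansion therefore gives
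$$\sum_j\min\{|\Sigma_{ij}(\theta)|,\varepsilon_0\}\le\varepsilon_0d^{r+1}+M(d\bar\theta)^{r+1}.$$
Choose $r$, and then $\varepsilon_0\in(0,1)$, to make this at most $d\delta/10$. Let $\chi(x)=B_{N,\tau}(x^2/M^2)$ with $\tau=(\varepsilon_0/(2M))^2$. Then $0\le\chi\le1$ on $[-M,M]$, and $\chi\to1$ uniformly on $\varepsilon_0\le|x|\le M$. By Lemma 1(ii), $v_A+z(\phi)$ is within $d\delta/10+o(1)$ of $1/(1+d\theta)$. Now apply (11).

**Part (b).** It suffices to construct $\chi$ such that $Z(\phi)=z(\phi)+o(1)$ and
$$\max_{i\ne j}|\chi(\Sigma_{ij}(\theta))-E_{ij}|=o(1).\tag{12}$$
Indeed, Lemma 1(ii) and the bound on absolute row sums then give $Z(\phi)=(1-v_A)/\theta+o(1)$. By (3), $\theta$ is bounded away from zero, and so is $v_A-1\ge v_-(\theta)-1$.

Since $d\bar\theta\le1/3$, we have $g(y)\ge3y/\sqrt{13}$ on $[0,\bar\theta]$. Thus (3) implies $0.83\le\theta/t\le1.21$ for large $p$. We split at a constant $t_0=t_0(d,\varepsilon)>0$, chosen in the second case below.

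*Case $t>t_0$.* By Lemma 1(iii), $\Sigma_{ij}(\theta)\le-5\theta/8\le-t/2$ on edges, and $\Sigma_{ij}(\theta)\ge-\theta/8\ge-t/6$ on non-edges. With $N=\lceil\log\log p\rceil$, take
$$\chi(x)=B_{N,\tau}(x^2/M^2)\,B_{N,1/2}\big((1-x/M)/2\big),\qquad\tau=\Big(\frac t{3M}\Big)^2 .$$
Both factors tend to one on $[-M,-t/2]$. The first tends to zero on $[-t/6,t/6]$, and the second on $[t/6,M]$. This proves (12). The bound (11) applies with a constant $K$ depending only on $t_0$ and $M$, and we set $K_1=2K$.

*Case $t_*\le t\le t_0$.* Choose $\beta\in(0,1/2)$ with $(2e/\beta)^\beta e^{\beta/2}\le e^{\varepsilon/4}$, and put $\zeta=8^{-1/\beta}$. This time take
$$N=\lfloor nt^2\rfloor\ge(1+2\varepsilon)\log\log p-1,\qquad\chi(x)=B_{N,1-\beta}(-x/t).$$
Bounding the terms of the binomial sum and of its complement in absolute value gives
$$|B_{N,1-\beta}(y)|\le(4\zeta^\beta)^N=2^{-N}\ \ (|y|\le\zeta),\qquad|1-B_{N,1-\beta}(y)|\le2^{-N}\ \ (|y-1|\le\zeta).$$
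By (3), $\theta/t=1+O(dt_0)+o(1)$. For small $t_0$, Lemma 1(iii) therefore places $-\Sigma_{ij}(\theta)/t$ within $\zeta$ of $E_{ij}$. This proves (12). We also take $t_0\le1/2$ small enough that $v_+(\theta)(1-t^2)^{-1/2}\le e^{\varepsilon/4}$.

It remains to bound the noise. Write $B_{N,1-\beta}(y)=\sum_ja_jy^j$. Only degrees $(1-\beta)N\le j\le N$ occur, and
$$\sum_j|a_j|\le\sum_{i\le\beta N}\binom Ni2^i\le(2e/\beta)^{\beta N}.$$
For these degrees $j+1\le n/2$. Using $j!\le e\sqrt j\,(j/e)^j$, we obtain
$$t^{2j}\binom n{j+1}\ge\frac{(t^2(n-N))^j}{j!}\ge(1-t^2)^N\frac{N^j}{j!}\ge\frac{\big((1-t^2)e^{1-\beta}\big)^N}{e\sqrt N}.$$
Our choices give $(1-t^2)e^{1-\beta}\ge e^{1-\varepsilon}$, and $(1-\varepsilon)(1+2\varepsilon)>1$. So the last expression exceeds $\log p$, and (2) applies with $\ell=j+1$. It yields
$$|Z(\phi)-z(\phi)|\le CN^2\sqrt{\log p}\,\Big[(2e/\beta)^\beta\,v_+(\theta)\,(1-t^2)^{-1/2}e^{-(1-\beta)/2}\Big]^N\le CN^2\sqrt{\log p}\;e^{-(1-\varepsilon)N/2}.$$
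The right side is $o(1)$. ∎

### C. Proof of Theorem 4

Step 1 of Section VI learns the couplings from one sample. It remains to label the cells.

(a) Condition on the edges between cells. The graph inside a cell is then uniform among simple graphs with a given degree sequence. The degrees are at most $d$ and sum to $dk-o(k)$. The corresponding configuration model is simple with probability bounded away from zero [15].

Fix $r$. In this model, every fixed moment of the number of cycles of length at most $2r+1$ is bounded. Indeed, a union of cycles with $a$ vertices has $b\ge a$ edges, and its expected number of copies is $O(k^{a-b})$. Markov's inequality with a high moment shows that, with probability $1-o(1)$, no cell has more than $\sqrt k$ such cycles.

By this and [A3], all but $o(k)$ vertices of each cell have a tree as their radius-$r$ neighborhood. Let $w_m$ count the closed walks of length $2m$ at a vertex of the $d$-regular tree, and put $v_0(\theta)=\sum_mw_m\theta^{2m}$. The walk expansion and Lemma 2 give
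$$|\hat v-v_0(\theta)|\le2M(d\bar\theta)^{2r}+o(1)$$
in every cell. The function $v_0$ is continuous and strictly increasing. For $r$ large enough, choosing the nearest $v_0(\hat\theta_s)$ therefore labels every cell correctly.

(b) For a cell with blocks $A_1,A_2,\dots$, let $U=k^{-1}\sum_b(\sum_{i\in A_b}x_{i,1})^2$. Applying Lemma 1(ii) and (iv) to each block gives $\mathbb EU=1/(1+d\theta)+o(1)$. The function $\sqrt U$ is $(1/\log p)$-Lipschitz in the data. By (8) and a union bound, with probability $1-o(1)$ we have $U=\mathbb EU+o(1)$ in every cell. Choosing the nearest $1/(1+d\hat\theta_s)$ labels every cell correctly. ∎
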